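# THE QUERY THRESHOLD FOR ADVERSARIAL ROBUSTNESS OF COUNT-MIN SKETCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Count-Min Sketch with fully random hash functions is known to resist an adaptive adversary when its number of rows is logarithmic in the number of operations, updates included. We determine how far this bound can be improved.

On the defensive side, we show that in the random oracle model the relevant quantity is $qw$, where $q$ is the number of queries and $w$ is the bit length of the integer counters. For error $\epsilon\|\boldsymbol a\|_1$ and failure probability $\delta$, it suffices to have $O(\epsilon^{-1}\log(qw/\epsilon)+\log(1/\delta))$ rows of $O(1/\epsilon)$ buckets. For $M$ unit insertions and deletions, this replaces $\log M$ by $\log\log M$. For independent rows from any universal family, we show that each additional query costs at most one row in a binomial form of the classical guarantee.

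On the offensive side, we give a matching black-box attack, for large enough domains and more queries than rows. Against a fixed target, the critical value of $qw$ for $R$ fully random rows of $B$ buckets is $\exp(R\cdot\mathrm{KL}(\epsilon\,\|\,1/B))$, up to a factor polynomial in $RB$. If the adversary chooses her targets, we determine the exponent within a factor $1+\epsilon$.

## 1 INTRODUCTION

Count-Min Sketch (CMS) of Cormode and Muthukrishnan (2005) summarizes a nonnegative frequency vector $\boldsymbol a$ in $R$ hash tables, called rows, with $B$ counters each. Its classical analysis assumes that the stream does not depend on the hash functions. That assumption fails as soon as a user reacts to an estimate.

**Adversarial robustness.** In the model of Ben-Eliezer et al. (2022), an adversary chooses each operation after seeing all earlier answers, and every answer has to be accurate. The paper *Adversarial Robustness of Count-Min Sketch*, which we call ARCMS, shows that $O(\epsilon^{-1}\log(Q/\delta))$ fully random rows of $O(1/\epsilon)$ buckets withstand $Q$ operations. Its proof gives the adversary the hash values of every element she touches, so $Q$ has to count updates. In contrast, the overhead of about $\sqrt q$ in the general method of Hassidim et al. (2022) is governed by the number $q$ of queries.

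Only queries leak information, and a sketch may be updated far more often than it is read. It is nevertheless unclear that updates are harmless. An adversary can insert the whole domain, including elements that collide with her target in every row, and search for them with aggregate queries. She can also weight her updates so that one answer identifies several collisions, as in the value-based attack of ARCMS. We quantify what such strategies can achieve.

Throughout, $R\ge8$ and $1/B<\epsilon\le1/2$. We write $S$ for the size of the domain and
$$D=\mathrm{KL}(\epsilon\,\|\,1/B)=\epsilon\ln(\epsilon B)+(1-\epsilon)\ln\frac{1-\epsilon}{1-1/B}.$$

**Our results: securing CMS.** Let the hash functions be fully random. Suppose the adversary makes $q$ queries and any number of integer updates, with $\|\boldsymbol a\|_1<2^w$ at each query. We prove that unmodified CMS ever errs by more than $\epsilon\|\boldsymbol a\|_1$ with probability at most
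$$\big((qw)^{1+\epsilon}(RB)^6e^{-RD}\big)^{1/\epsilon}$$
(Corollary 8). If all queries concern one fixed target, the exponent $1+\epsilon$ becomes $1$. The bound does not depend on $S$, and showing the adversary the entire table at every query only multiplies $qw$ by $B$. If the answers are rounded, the dependence on $w$ disappears too.

Our second result needs only independent rows from a universal family, and it allows arbitrary real weights. For $q\le R$, the failure probability is at most
$$\Pr\big[\mathrm{Bin}(R,1/(\epsilon B))\ge R-q+1\big]$$
(Theorem 9). At $q=1$ this is exactly the classical bound $(\epsilon B)^{-R}$.

**Our results: attacking CMS.** For fully random hash functions on a large enough domain, we break any fixed target with $qw=(RB)^{O(1)}e^{RD}$ (Theorem 12). The attack trades queries against counter length, down to $R+1$ queries.

Consequently, for fixed $\epsilon$ and $B$, against $q$ queries and $M\ge q$ unit updates, the threshold for a fixed target lies at
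$$R=(1+o(1))\,\frac{\ln(q\log M)}{D},$$
provided that $R<q$ and $S\ge q(1+\log_2M)$. For adaptively chosen targets it is larger by a factor of at most $1+\epsilon$ (Theorem 15). In particular, the $\log\log M$ term cannot be removed. When $q=M^{\Omega(1)}$, the bound of ARCMS has the right order at constant failure probability. When $q$ is polylogarithmic in $M$, exponentially fewer rows suffice.

A variant of the attack works against arbitrary hash functions, with $D$ replaced by $\epsilon\ln B$ (Theorem 13). We also settle the query complexity of the cover set problem of ARCMS for $B\gg R^2$: with unrestricted weights, finding a cover set of size at most $R$ takes exactly $R$ queries (Corollary 14).

**Related results.** Clayton et al. (2019) and Markelon et al. (2023) attack CMS through cover sets. Among linear sketches, the previous bounds known to us for this problem are:

- $O(\epsilon^{-2}\log S)$ counters, deterministically (Nelson et al. (2014));
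- $O(\epsilon^{-2}\log(q+M))$ counters in the random oracle model (ARCMS);
- $\tilde O(\sqrt q/\epsilon)$ counters, through differential privacy (Hassidim et al. (2022)).

We obtain $O(\epsilon^{-2}\log(\epsilon^{-1}q\log M))$ counters, or $O(\epsilon^{-2}\log(q/\epsilon))$ with rounding. As in ARCMS, the random oracle is not counted as space.

The situation for $\ell_2$ guarantees is different: roughly quadratically many queries suffice to attack Count Sketch and linear norm sketches (Cohen et al. (2023); Cohen and Stemmer (2026)). Gribelyuk et al. (2026) obtain robust heavy hitters in $\mathrm{poly}(1/\epsilon,\log S)$ bits on streams of polynomial length, using a nonlinear algorithm that keeps introducing fresh sketches. Our lower bounds concern CMS and do not apply to such algorithms. Appendix A describes the origins of our techniques.

## 2 REVIEW OF COUNT-MIN SKETCH AND THE ADVERSARIAL MODEL

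**Preliminaries.** We write $[k]=\{0,\dots,k-1\}$ and $z_+=\max\{z,0\}$. For a vector $\boldsymbol b$ and a set $C$, let $\boldsymbol b(C)=\sum_{y\in C}b_y$. The domain $\Omega$ is finite, of size $S$. Our standing assumptions imply $B\ge3$.

**The Count-Min Sketch construction.** Row $i\in[R]$ has a hash function $h_i:\Omega\to[B]$, and each of its counters holds the total frequency of one bucket. The *load* on $x$ in row $i$ is
$$L_i(x,\boldsymbol a)=\sum_{y\ne x:\ h_i(y)=h_i(x)}a_y .$$
A point query about $x$ returns $a_x+\min_iL_i(x,\boldsymbol a)$. We call the pair $(x,\boldsymbol a)$ *bad* if $L_i(x,\boldsymbol a)>\epsilon\|\boldsymbol a\|_1$ for every $i$.

**Adversaries.** An adversary knows $R$ and $B$, is computationally unbounded, and adaptively issues updates and point queries while keeping $\boldsymbol a\ge0$. She *wins* if she queries a bad pair. A *$(q,w)$-adversary* makes at most $q$ queries, and at each of them $\boldsymbol a$ is integral with $\|\boldsymbol a\|_1<2^w$. Her number of updates is unrestricted. An adversary limited to $M$ unit updates has $w=\lfloor\log_2M\rfloor+1$. She has a *fixed target* if all her queries concern one element chosen in advance.

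**Two elementary facts.** Put
$$\theta=\ln\frac{\epsilon(B-1)}{1-\epsilon},\qquad \Lambda=\ln\Big(1+\frac{e^\theta-1}{B}\Big)=\ln\frac{1-1/B}{1-\epsilon}.$$

**Fact 1.** *We have $0<\theta<\ln B$ and $D=\epsilon\theta-\Lambda$, and*
$$\Pr[\mathrm{Bin}(R,1/B)=j]=e^{R\Lambda-\theta j}\Pr[\mathrm{Bin}(R,\epsilon)=j].$$
*With $\beta=\epsilon B$, we have $\epsilon(\ln\beta-1+1/\beta)\le D\le\epsilon\ln\beta$. In particular, $\epsilon/6\le D\le\epsilon$ for $B=\lceil2/\epsilon\rceil$.*

The identities follow from $e^\theta=\epsilon Be^\Lambda$. The bounds on $D$ follow from $1-1/z\le\ln z\le0$ for $z=(1-\epsilon)/(1-1/B)$.

**Fact 2** (Hoeffding bound). *Fix a distribution and at most $R$ events, each of probability at least $\alpha$. Take $R^3$ independent samples. With probability at least $1-Re^{-2R}\ge0.999$, each event occurs in more than an $\alpha-1/R$ fraction of the samples.*

### 2.1 Hash Functions

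In the *random oracle model*, all values $h_i(y)$ are independent and uniform. Under *universal hashing*, the $h_i$ are independent draws from one distribution satisfying $\Pr[h(x)=h(y)]\le1/B$ for $x\ne y$. In both models the functions are hidden from the adversary.

## 3 ROBUSTNESS AGAINST A BOUNDED NUMBER OF QUERIES

ARCMS argues that no two elements in the stream collide in many rows. This is false for long streams. We instead construct, only for the analysis, a short list of elements that contains a witness to any successful attack. The following lemma says what such a witness must look like.

**Lemma 3.** *Let $\boldsymbol b$ be a probability vector on $\Omega\setminus\{x\}$ with $L_i(x,\boldsymbol b)\ge\epsilon-1/R$ for all $i$. Let $c_y$ be the number of rows in which $y$ collides with $x$. For every $t\ge0$,*
$$\sum_{y:\,b_y>0}(c_y-t)_+\ \ge\ R-\frac{t+1}{\epsilon}.$$

*Proof.* Let $b'_y=\min\{b_y,\epsilon\}$. Every load remains at least $\epsilon-1/R$, because a load that changes contains a term equal to $\epsilon$. Summing over the rows gives
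$$\epsilon R-1\le\sum_yb'_yc_y\le t+\epsilon\sum_{y:\,b_y>0}(c_y-t)_+ .\qquad\square$$

### 3.1 The Random Oracle Model

Counting leaked bits cannot give the bound we want. On a large domain, $O(R\log B)$ bits about the hash functions suffice to name an element that collides with the target in every row. What limits the adversary is that each answer is computed from messages that depend on one row each.

**Definition 3.1.** *A **prober** with budget $N\in\mathbb Z_+$ adaptively makes at most $NR$ probes. In a probe, she chooses a row $i$ and an arbitrary function $f:[B]^\Omega\to\{0,1\}$, and learns $f(h_i)$. She then outputs at most $NR$ pairs $(x,\boldsymbol a)$ with $\boldsymbol a\in\mathbb R_{\ge0}^\Omega$. She wins if one of them is bad.*

By fixing her coins, we may assume that the prober is deterministic. Let
$$\lambda=e^{1/(2R)},\qquad n=NR^4B.$$
A nonempty set $X\subseteq[B]^\Omega$ is *spread outside $F$* if, for every $J\subseteq\Omega\setminus F$, each assignment of values to $J$ is taken by at most a $(\lambda/B)^{|J|}$ fraction of $X$. The next lemma is the density-restoring partition of Göös et al. (2017). We include its short proof.

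**Lemma 4.** *Let $X$ be a nonempty set of functions that agree on $F$. There are a partition $X^1,X^2,\dots$ of $X$ and sets $I_j\subseteq\Omega\setminus F$ such that:*

1. *the functions in $X^j$ agree on $F\cup I_j$, and $X^j$ is spread outside $F\cup I_j$;*
2. *$|X^j|\ge(\lambda/B)^{|I_j|}|X^{\ge j}|$, where $X^{\ge j}=\bigcup_{l\ge j}X^l$.*

*Proof.* Given the remaining set $X^{\ge j}$, choose an inclusion-maximal $I_j\subseteq\Omega\setminus F$ on which some assignment is taken by at least a $(\lambda/B)^{|I_j|}$ fraction of it. The empty set qualifies, so $I_j$ exists. Let $X^j$ consist of the remaining functions with that assignment. If a set $J$ violated the spreadness of $X^j$, then $I_j\cup J$ would contradict maximality. $\square$

**The exposure process.** We run the prober while revealing extra information to an observer. The observer keeps an initially empty list $Y$ of distinct elements. For each row $i$, he also keeps an initially empty set $F_i\subseteq Y$ and the set $X_i$ of functions consistent with everything revealed about $h_i$. A probe $(i,f)$ is handled in three steps.

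1. Reveal $h_i(y)$ for all $y\in Y\setminus F_i$, and set $F_i=Y$. These cells $(i,y)$ are called *drawn*.
2. Reveal $f(h_i)$.
3. Apply Lemma 4 to $X_i$ and $F_i$, and reveal the part $X^j$ containing $h_i$. Append $I_j$ to $Y$ in a fixed order, and set $F_i=Y$. The cells $(i,y)$ with $y\in I_j$ are called *pinned*.

After the last probe, the observer handles each output pair $(x,\boldsymbol a)$. He appends $x$ to $Y$. If $\boldsymbol a$ has mass outside $x$, he also appends $R^3$ independent samples from $\Omega\setminus\{x\}$, taken proportionally to $\boldsymbol a$ with fresh coins. Elements already listed are not repeated. Finally, he performs step 1 in every row. If the prober has a fixed target, he puts it on the list before the first probe.

Three properties hold by induction.

- Given the observer's history, the $h_i$ are independent and uniform on the sets $X_i$. Indeed, each revelation partitions a single $X_i$ in a way determined by the history, and the sampling distributions are determined by the history.
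- Whenever step 1 begins in row $i$, the set $X_i$ is spread outside $F_i$.
- Each listed element has at most one pinned cell, since pinning happens only when an element enters $Y$. At the end, all its other cells are drawn.

**Lemma 5.** *The final list has more than $n$ elements with probability at most $B^{-R}$.*

*Proof.* Let $\varphi$ be the current number of pinned cells, and define
$$\Phi=\lambda^{\varphi}\prod_{i\in[R]}\frac{B^{S-|F_i|}}{|X_i|}.$$
Initially $\Phi=1$. The functions in $X_i$ agree on $F_i$, so we always have $\Phi\ge\lambda^\varphi$.

Suppose step 1 draws $d$ cells. Steps 1 and 2 then split $X_i$ into at most $2B^d$ parts. A part of relative size $\pi$ is selected with probability $\pi$ and multiplies $\Phi$ by $B^{-d}/\pi$. The expected multiplier is at most $2$, so its square root has expectation at most $\sqrt2$.

In step 3, write $X=X_i$ and $u_j=|X^{\ge j}|/|X|$. Part $j$ has probability $u_j-u_{j+1}$. It multiplies $\Phi$ by $(\lambda/B)^{|I_j|}|X|/|X^j|$, which is at most $1/u_j$ by Lemma 4. The expected square root of this multiplier is at most
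$$\sum_j\frac{u_j-u_{j+1}}{\sqrt{u_j}}\le\int_0^1\frac{du}{\sqrt u}=2.$$

After all probes, therefore, $\mathbb E\,e^{\varphi/(4R)}\le\mathbb E\sqrt\Phi\le(2\sqrt2)^{NR}\le e^{2NR}$. By Markov's inequality, $\varphi<4R(2NR+RB)$ except with probability $e^{-RB}\le B^{-R}$. In that case, using $R\ge8$ and $B\ge3$,
$$|Y|\le4R(2NR+RB)+NR(R^3+1)+1\le NR^4B.\qquad\square$$

The identities of the listed elements depend on the hash functions, so we index them by their positions in $Y$. For distinct $u,v\in[n]$, let $Z_{iuv}=1$ if both positions exist and their cells in row $i$ are both drawn and have equal values. Otherwise let $Z_{iuv}=0$. Define
$$t=\frac{1+R\Lambda+\ln n}{\theta},\qquad c_{uv}=\sum_{i\in[R]}Z_{iuv},\qquad G_u=\sum_{v\in[n]\setminus\{u\}}(c_{uv}-t)_+ .$$

**Lemma 6.** *For every $u\in[n]$, we have $\mathbb E\,e^{\theta G_u}\le e$.*

*Proof.* Fix a set $K$ of (row, position) pairs and prescribe a value for each. We claim that
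$$\Pr[\text{all cells of }K\text{ are drawn with their prescribed values}]\le(\lambda/B)^{|K|}.\tag{1}$$
Consider the product, over the cells of $K$ drawn so far, of $(B/\lambda)\cdot\mathbf 1[\text{the value is as prescribed}]$. It changes only in step 1. The history determines which cells of $K$ that step draws, and they belong to distinct elements outside $F_i$. By spreadness, the product is a nonnegative supermartingale starting at $1$. This proves (1).

Now fix $J\subseteq[R]\times([n]\setminus\{u\})$, and suppose it meets $r\le|J|$ rows. Summing (1) over the values of position $u$ in these rows gives
$$\mathbb E\prod_{(i,v)\in J}Z_{iuv}\le B^r(\lambda/B)^{r+|J|}\le(\lambda^2/B)^{|J|}.$$
For $V\subseteq[n]\setminus\{u\}$, expanding the product below therefore yields
$$\mathbb E\,e^{\theta\sum_{v\in V}c_{uv}}=\mathbb E\prod_{i\in[R],\,v\in V}\big(1+(e^\theta-1)Z_{iuv}\big)\le\big(\lambda^2e^\Lambda\big)^{R|V|}=\big(e^{\theta t}/n\big)^{|V|}.$$
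Finally, $e^{\theta G_u}\le\sum_V\exp\big(\theta\sum_{v\in V}(c_{uv}-t)\big)$, since the left side is one of the terms. Hence
$$\mathbb E\,e^{\theta G_u}\le\sum_Vn^{-|V|}=(1+1/n)^{n-1}\le e.\qquad\square$$

**Theorem 7.** *In the random oracle model, a prober with budget $N$ wins with probability at most*
$$\big(N^{1+\epsilon}(RB)^6e^{-RD}\big)^{1/\epsilon}.$$
*If all her pairs concern a fixed target, $N^{1+\epsilon}$ can be replaced by $N$.*

*Proof.* Condition on hash functions for which the prober wins, and let $(x,\boldsymbol a)$ be her first bad pair. In each row, a sample taken for this pair collides with $x$ with probability more than $\epsilon$. By Fact 2, with probability at least $0.999$, the empirical distribution $\boldsymbol b$ of these samples satisfies the hypothesis of Lemma 3.

Suppose that it does and that $|Y|\le n$. Let $u$ be the position of $x$. The element at position $v$ collides with $x$ in at most $c_{uv}+2$ rows, because each of the two has at most one pinned cell. Lemma 3, applied with $t+2$ in place of $t$, gives $G_u\ge R-(t+3)/\epsilon$. By Fact 1,
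$$\theta G_u\ge\frac{RD-1-\ln n-3\ln B}{\epsilon}.$$
For each fixed $u$, Lemma 6 and Markov's inequality bound the probability of this event by $e\rho$, where
$$\rho=\big(eN(RB)^4e^{-RD}\big)^{1/\epsilon}.$$
Also $B^{-R}\le e^{-RD/\epsilon}\le\rho$. Lemma 5 and a union bound over $u$ give
$$\Pr[\text{win}]\le(en+1)\rho/0.999\le3n\rho.$$
The first claim follows because $e(3n)^\epsilon\le eN^\epsilon\sqrt{3R^4B}\le N^\epsilon(RB)^2$. A fixed target always has position $0$, so in that case $\Pr[\text{win}]\le4\rho$, and $e\cdot4^\epsilon\le(RB)^2$. $\square$

**Corollary 8.** *In the random oracle model, the bounds of Theorem 7 apply to the winning probability of each of the following.*

1. *A $(q,w)$-adversary, with $N=qw$.*
2. *A $(q,w)$-adversary who sees all $RB$ counters at every query, with $N=qwB$.*
3. *An adversary with $q$ queries and arbitrary real updates, whose answers are rounded up to multiples of $2^{-d}\|\boldsymbol a\|_1$ for some $d\in\mathbb Z_+$, with $N=q(d+1)$. Unless she wins, every rounded answer has error at most $(\epsilon+2^{-d})\|\boldsymbol a\|_1$.*

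*Proof.* Given the earlier answers and the adversary's coins, the current vector $\boldsymbol a$ is known. Each counter is then a $w$-bit function of a single $h_i$. A prober can thus simulate a query with $Rw$ probes and read the table with $RBw$ probes. In the third case, a rounded counter has at most $2^d+1$ possible values, and rounding commutes with taking the minimum. In all cases the prober outputs the queried pairs. $\square$

Take $B=\lceil2/\epsilon\rceil$, so that $D\ge\epsilon/6$. Since $6\ln R\le RD/2+6\ln(12/D)$, part 1 gives failure probability at most $\delta$ with
$$R=O\big(\epsilon^{-1}\log(qw/\epsilon)+\log(1/\delta)\big).$$
Part 3, with $d=\lceil\log_2(1/\epsilon)\rceil$, gives error $2\epsilon\|\boldsymbol a\|_1$ with $O(\epsilon^{-1}\log(q/\epsilon)+\log(1/\delta))$ rows. The sketch can perform this rounding because every row sums to $\|\boldsymbol a\|_1$.

### 3.2 Universal Hashing

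When there are fewer queries than rows, neither full randomness nor a bound on the weights is needed. An answer may expose one row completely. About the other rows, it says only that their loads are at least as large.

**Theorem 9.** *Under universal hashing, an adversary with $1\le q\le R$ queries and arbitrary real updates wins with probability at most*
$$\Pr\big[\mathrm{Bin}(R,1/(\epsilon B))\ge R-q+1\big].$$

*Proof.* We may assume that she is deterministic and makes exactly $q$ queries. Give row $i$ an independent uniform tag $\tau_i\in[0,1]$, and let $\mu$ be the common law of the points $(h_i,\tau_i)$. A query orders all possible points $(h,\tau)$ by their load under $h$, breaking ties by $\tau$. Remaining ties have probability zero.

Initially all rows are hidden. At each query, reveal the index and the point of the lowest hidden row in the order for that query. The revealed rows determine the answer, so the revealed history determines the next query. Let $E_0$ be the set of all points. Let $E_j$ consist of the points of $E_{j-1}$ that lie above the $j$th revealed point in the $j$th order.

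Given the index and value of the lowest of several independent, identically distributed points, the others are independent and conditioned only on lying above it. By induction, after $j$ queries the $R-j$ hidden points are independent with law $\mu(\cdot\mid E_j)$.

For a point drawn from $\mu(\cdot\mid E_{j-1})$, the conditional measure of the points above it is uniform on $[0,1]$. Given the history, $\mu(E_j)/\mu(E_{j-1})$ is therefore distributed as the maximum of $R-j+1$ independent uniform variables. It follows that the law of $\mu(E_q)$ is the same for every adversary. For the adversary who keeps $\boldsymbol a=0$, we have $\mu(E_q)=1-\tau_{(q)}$, where $\tau_{(q)}$ is the $q$th smallest tag.

If query $j$ is bad, then every point of $E_j$ has load greater than $\epsilon\|\boldsymbol a\|_1$. By universality and Markov's inequality, such points have $\mu$-measure at most $1/(\epsilon B)$. A win thus implies $\mu(E_q)\le1/(\epsilon B)$. The probability of this event equals the probability that at least $R-q+1$ tags lie in $[1-1/(\epsilon B),1]$. $\square$

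For $B\ge2/\epsilon$, Hoeffding's inequality shows that $R\ge\max\{4q,8\ln(1/\delta)\}$ rows give failure probability at most $\delta$.

## 4 MATCHING ATTACKS ON CMS

Fix a target $x$ and a set $U\subseteq\Omega\setminus\{x\}$. In this section $n=|U|$. Let
$$C_i=\{y\in U:h_i(y)=h_i(x)\}.$$
If $\boldsymbol a$ is supported on $U$, a query about $x$ returns $\min_i\boldsymbol a(C_i)$.

### 4.1 Reading a Row from the Estimates

Weights that are distinct powers of two reveal $k$ membership bits with one query. The difficulty is that different queries may be answered by different rows. We prevent this by putting a large weight on every element already known to lie outside the set being read.

---

**Algorithm 1:** Reading a least loaded row

**Input:** an empty CMS instance, an integer $k\ge1$, and $\boldsymbol b\in\mathbb Z_{\ge0}^U$ with $\|\boldsymbol b\|_1\le n$

1. Split $U$ into $\lceil n/k\rceil$ blocks of size at most $k$. Insert $2^k\boldsymbol b$ and set $W=\varnothing$.
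2. For each block $\{y_0,y_1,\dots\}$:
   - Insert $2^j$ copies of each $y_j$, query $x$, and delete these copies.
   - For each $y_j$ such that bit $j$ of the answer is zero, add $y_j$ to $W$ and insert $2^k$ copies of it.
3. Delete everything and return $U\setminus W$.

---

**Lemma 10.** *For any hash functions, Algorithm 1 returns a set $C_i$ that minimizes $\boldsymbol b(C_i)$. It makes $\lceil n/k\rceil$ queries and at most $6n2^k$ unit updates, and it keeps $\|\boldsymbol a\|_1\le3n2^k$.*

*Proof.* Let $m=\min_i\boldsymbol b(C_i)$. Call row $i$ *active* if $\boldsymbol b(C_i)=m$ and $C_i\cap W=\varnothing$. We maintain that some row is active, and that $C_i$ contains all processed elements outside $W$ for every active row $i$.

At the query for a block, the load in row $i$ is
$$2^k\big(\boldsymbol b(C_i)+|C_i\cap W|\big)+\sum_{j:\,y_j\in C_i}2^j .$$
The expression in parentheses equals $m$ for active rows and is at least $m+1$ for the others. The last sum is less than $2^k$. Hence the low $k$ bits of the answer encode the intersection $T$ of the block with $C_i$ for some active row $i$, and this code is smallest among active rows.

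That row remains active. Any row that remains active meets the block in a subset of $T$, and so in exactly $T$, by minimality of the code. This preserves the invariant, which proves correctness.

The algorithm inserts at most $2^k(\|\boldsymbol b\|_1+n+\lceil n/k\rceil)\le3n2^k$ copies in total and deletes each once. $\square$

### 4.2 From Fractional Covers to Attacks

**Definition 4.1.** *The set $U$ **fractionally covers** $x$ if some probability vector on $U$ gives mass at least $\epsilon+1/R$ to every $C_i$.*

**Lemma 11.** *Let $n\ge R^3$ and $k\in\mathbb Z_+$. There is an adversary with target $x$ who wins whenever $U$ fractionally covers $x$. She keeps $\|\boldsymbol a\|_1\le3n2^k$ and uses at most*
$$R\lceil n/k\rceil+1\ \text{ queries and }\ 7Rn2^k\ \text{ unit updates.}\tag{2}$$

*Proof.* The adversary keeps a family $\mathcal C$ of sets $C_i$ that she has read, initially empty. In each round, she solves a linear program for a probability vector on $U$ that gives mass at least $\epsilon+1/R$ to every member of $\mathcal C$. She gives up if there is none, which cannot happen if $U$ fractionally covers $x$. By Fact 2, repeated sampling yields an integer vector $\boldsymbol b$ with $\|\boldsymbol b\|_1=R^3$ and $\boldsymbol b(C)>\epsilon R^3$ for all $C\in\mathcal C$.

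She runs Algorithm 1 on $\boldsymbol b$ and obtains a set $C$. If $\boldsymbol b(C)>\epsilon R^3$, then $(x,\boldsymbol b)$ is bad by Lemma 10. Otherwise $C$ is new, and she adds it to $\mathcal C$. After $R$ additions she knows every $C_i$, so the next vector $\boldsymbol b$ is bad without further reading.

She finishes by inserting the bad vector and querying $x$. The bounds follow from Lemma 10. $\square$

### 4.3 Finding Multirow Collisions

**Theorem 12.** *Let $n=\lceil(RB)^7e^{RD}\rceil$ and $S>n$. In the random oracle model, for every target $x$ and every $k\in\mathbb Z_+$, some adversary with fixed target $x$ wins with probability at least $0.99$ within the resources (2). For $k\le n$, she is a $(q,w)$-adversary with $qw\le(RB)^{O(1)}e^{RD}$.*

*Proof.* Take any $n$ elements other than $x$ as $U$. Write $p_j=\Pr[\mathrm{Bin}(R,1/B)=j]$. The integer $j_0=\lfloor(R+1)\epsilon\rfloor$ is a mode of $\mathrm{Bin}(R,\epsilon)$, and it satisfies $\epsilon R-1<j_0\le\epsilon R+1/2$. By Fact 1,
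$$p_{j_0}\ge\frac{e^{-RD-\theta/2}}{R+1}\ge\frac{e^{-RD}}{RB}.$$
For $j<R$, we have $p_{j+1}/p_j=(R-j)/((j+1)(B-1))\ge1/(RB)$. Thus $j_1=j_0+3$ satisfies $\epsilon R+2<j_1\le R$ and $p_{j_1}\ge e^{-RD}(RB)^{-4}$.

The number of elements of $U$ that collide with $x$ in exactly $j_1$ rows is binomial with mean at least $(RB)^3\ge27R^3$. By Chebyshev's inequality, it is at least $R^3$ with probability at least $0.999$.

Given which elements these are, their sets of collision rows are independent, uniform $j_1$-subsets of $[R]$. Apply Fact 2 to the first $R^3$ of them. With probability at least $0.999$, the uniform distribution on these elements gives every $C_i$ mass more than $(j_1-1)/R>\epsilon+1/R$. Lemma 11 now gives the attack.

We may take $w=k+\lceil\log_2n\rceil+2$. For $k\le n$ we have $q\le3Rn/k$, so $qw\le3Rn(4+\log_2n)$. This proves the last claim, because $\log n=O(R\log B)$. $\square$

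No choice of hash functions, even with correlated rows, improves the exponent beyond $\epsilon R\ln B$.

**Theorem 13.** *Let $n=\lceil R^3B^{\epsilon R+2}\rceil$ and $S>n$. For every $k\in\mathbb Z_+$, there is an adversary within the resources (2) who, against any hash functions, wins with probability at least $1-R^{-2}$ over her own coins.*

*Proof.* She fixes a set $V$ of $n+1$ elements, picks $x\in V$ uniformly, and applies Lemma 11 with $U=V\setminus\{x\}$.

Let $r=\lceil\epsilon R\rceil+1\le R$, and consider the $R$ cyclic intervals of $r$ consecutive rows. For each interval, at most $B^r$ elements of $V$ have a tuple of hash values on it that no other element of $V$ shares. Except with probability $RB^r/n\le R^{-2}$, every interval therefore has an element of $U$ that collides with $x$ on all its rows. Put mass $1/R$ on one such element per interval. Each row lies in $r$ intervals, so each $C_i$ receives mass at least $r/R\ge\epsilon+1/R$. $\square$

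This also limits Theorem 7 of ARCMS, which uses $B=\lceil eS^{1/\kappa}/\epsilon\rceil$ for an integer $\kappa$. For fixed $\epsilon$, $\kappa$ and $R<(\kappa-2)/\epsilon$, we have $n=o(S)$, so the attack succeeds on large domains. The row condition printed there, $R\ge2\epsilon^{-1}\kappa\log_S(1/2\delta)$, thus needs a correction. Its proof uses $R\ge\epsilon^{-1}\kappa(2+\log_S(1/2\delta))$. For fixed $\delta$ and large $S$, that condition is optimal up to a factor tending to $2$ as $\kappa$ grows.

### 4.4 Cover Sets

A *cover set* for $x$ is a set of other elements that contains a collision with $x$ in every row. The attacks of ARCMS aim for one of size at most $R$.

**Corollary 14.** *If $U$ contains a cover set for $x$, then one of size at most $R$ can be found with $R$ queries and unrestricted integer weights. Under universal hashing, an algorithm with at most $R-1$ queries outputs such a set with probability at most $R(R+1)/B$.*

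*Proof.* Start with $K=\varnothing$. Run Algorithm 1 with $k=n$ and $\boldsymbol b=\mathbf 1_K$, which takes one query. If the returned set meets $K$, then $K$ is a cover set. Otherwise add one of its elements to $K$, covering a new row. At most $R$ rounds are needed.

For the second claim we may assume $B>R+1$. After the algorithm outputs $K$, set $\boldsymbol a=\mathbf 1_K$ and query $x$. If $K$ is a cover set of size at most $R$, this query is bad for $\epsilon=1/(R+1)$. Theorem 9 with $q=R$ bounds the probability by $\Pr[\mathrm{Bin}(R,(R+1)/B)\ge1]\le R(R+1)/B$. $\square$

## 5 THE RESULTING THRESHOLD

**Theorem 15.** *Fix $\epsilon$, $B$ and $\eta\in(0,1)$. Consider adversaries with at most $q$ queries and at most $M\ge q$ unit updates. Put $w=\lfloor\log_2M\rfloor+1$, and let $N=qw\to\infty$. In the random oracle model:*

1. *If $R\ge(1+\epsilon+\eta)\ln N/D$, every adversary wins with probability $o(1)$. For a fixed target, $R\ge(1+\eta)\ln N/D$ suffices.*
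2. *If $R\le(1-\eta)\ln N/D$, $R<q$ and $S\ge N$, then for large $N$ and any fixed target, some adversary wins with probability at least $0.99$.*

*For arbitrary hash functions, part 2 holds with $\epsilon\ln B$ in place of $D$, a random target, and probability $0.98$.*

*Proof.* Under either hypothesis of part 1, the relevant bound of Corollary 8 is $((RB)^6e^{-\Omega(R)})^{1/\epsilon}$, and $R\to\infty$.

In part 2 we have $R=O(\log N)$. The value $n$ in Theorem 12, or in Theorem 13 for the last claim, is therefore at most $N^{1-\eta/2}<S$ for large $N$. Let $m=\lfloor(q-1)/R\rfloor$, which is at least $\max\{1,q/(2R)\}$, and take $k=\lceil n/m\rceil$. The attack makes at most $Rm+1\le q$ queries. Moreover,
$$k\le1+2Rn/q\le1+2RN^{-\eta/2}w=1+o(w).$$
Since $N\le Mw$, we have $M\to\infty$, and the number of updates is at most $7Rn2^k\le M^{1-\eta/2+o(1)}\le M$. $\square$

Together with Theorem 9, this determines the number of rows for $B=\lceil2/\epsilon\rceil$ and failure probability $1/3$. If $R\ge8$, $9\le q\le M$, $S\ge N$, and $N$ is large in terms of $\epsilon$, that number is
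$$\Theta\big(\min\{q,\ \epsilon^{-1}\log(q\log M)\}\big).$$

Theorem 15 also identifies the best shape of the table when $R<q$. Write $B=\beta/\epsilon$, let $N\to\infty$, and then let $\epsilon\to0$. The number of counters at the threshold is asymptotic to
$$\frac{\beta}{\ln\beta-1+1/\beta}\cdot\frac{\ln(q\log M)}{\epsilon^2}.$$
The leading factor is minimized at $\beta\approx4.92$, where it is about $6.18$. The parameters of ARCMS use at least $24\epsilon^{-2}\ln(q+M)$ counters.

## A RELATIONSHIP TO PREVIOUS TECHNIQUES

Our prober is an adversary against several independent backdoored random oracles in the sense of Bauer et al. (2018), who connected that model to communication complexity. Treating a partly leaked oracle as fixed on a few points and nearly random elsewhere goes back to Unruh (2007) and Coretti et al. (2018). Dodis et al. (2020) apply this idea to backdoored oracles under bounded adaptivity.

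The closest technical precedents for Section 3.1 are Yang and Zhang (2024) and Huang et al. (2025). They use density arguments to bound the communication needed to find a common collision or a common element of random sets. Lemma 4 and the style of potential in Lemma 5 come from that line of work and from Göös et al. (2017). An attack on CMS need not find an element common to all rows: it may output a fractional cover of arbitrarily large support, for a target of its choice. Theorem 7 handles these outputs and obtains the exact exponent for a fixed target. Along the way we use sparsification by sampling, as in Lipton and Young (1994), and a Chernoff bound from product moments, as in Panconesi and Srinivasan (1997).

The distribution-free argument in Theorem 9 is the method of statistically equivalent blocks of Tukey (1947) and Fraser (1951), applied to the rows of the sketch.

Encoding collisions in update weights is due to ARCMS (Section 4.2 and Claim 8). Covering one new row per round follows ARCMS and Markelon et al. (2023). Lemmas 10 and 11 extend these ideas to arbitrary precision $k$ and to fractional covers. The pigeonhole step in Theorem 13 adapts the standard bound for frameproof codes (see Blackburn (2003)), and Lemma 11 turns it into a black-box attack.
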